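# Recovering LTI Reach Sets from Integrator Reach Sets: Upper and Lower Bounds on the Integrator Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the reach set of an $n$ dimensional linear time invariant (LTI) system can be recovered as an affine image of an integrator reach set with time-varying input range. An exact recovery at order $n$ was asserted by Haddad, Khodary and Halder. We show that their identity is a strict inclusion for every system with $n\ge2$ that meets their hypotheses. For controllable single input systems, we find the least order that permits exact recovery; for $n\ge3$, typically no order does. We then show that every LTI reach set, for any spectrum and any compact convex input set, is recovered to relative accuracy $\varepsilon$ with order $O(n\log(1/\varepsilon)+\omega t)$ per input. Here $t$ is the horizon, and $\omega$ is the largest excess of $|\mathrm{Im}\,\lambda|$ over $|\mathrm{Re}\,\lambda|$ among the eigenvalues, or zero if there is no excess. For a single input, $n\ge 3$ and $\omega t\le\varepsilon^{-1/12}$, this order is optimal in the worst case up to an absolute constant.

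## I. Introduction

Reach sets of linear systems are a basic tool in safety verification, and they are usually approximated by simpler sets such as zonotopes [2], [3]. Explicit descriptions are available for special systems. These include boundaries and volumes for integrators [4], [5], boundaries for planar systems with distinct real eigenvalues [6], and volumes for real spectra [7].

Haddad, Khodary and Halder [1] proposed to transfer the integrator results to LTI systems by letting the integrator's input range vary in time. Their Theorem 1 asserts an exact transfer for controllable single input systems with distinct eigenvalues, and they leave multiple inputs for future work. In this study, we show that the assertion fails and determine what can replace it.

#### Specific Contributions

- We prove (Sec. II-A) that the construction in [1] strictly over-approximates the LTI reach set whenever $n\ge2$ and the hypotheses of [1] hold.
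- We give (Sec. II-C) a transfer with relative error $\varepsilon$ for all LTI systems, including those with several inputs, repeated eigenvalues or uncontrollable modes. The order is $O(n\log(1/\varepsilon)+\omega t)$ per input. For real spectra, this bound is independent of the eigenvalues and the horizon. Sec. III draws the consequences for boundary and volume.
- For controllable single input systems, we find (Sec. IV) the least order of an exact transfer, over all integrable input ranges and all affine maps.
- We prove (Sec. V) a worst-case lower bound that matches the upper bound for a single input, $n\ge3$ and $\omega t\le\varepsilon^{-1/12}$.

Two earlier results are closest to the upper bound. The zonotope approximation of Reis and Rothvoss [8] implies that order $O(n/\varepsilon^2)$ suffices for a single input (Remark 2). Chen, Kane, Price and Song [9, Lemma 2.3] approximate sums of $n$ purely imaginary exponentials, with frequencies at most $\omega$, by polynomials of degree $O(\omega t+n^3\log n+n\log(1/\varepsilon))$ in relative $L^2$ error. Our estimate is in $L^1$, has no $n^3\log n$ term, and allows arbitrary real parts.

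The proofs adapt several classical ideas: rational approximation of $e^{-s}$ on a half line [10], [11], Blaschke product kernels from Müntz theory [12], Turán's use of linear recurrences [13], and crossing numbers of spanning paths [14].

#### Notations and Preliminaries

We write $\iota:=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A compact convex set $\mathcal K$ has support function $h_{\mathcal K}$ and half-width $w_{\mathcal K}(y):=(h_{\mathcal K}(y)+h_{\mathcal K}(-y))/2$.

Consider
$$\dot z=Az+Bv,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\tag{1}$$
with measurable input $v(s)\in\mathcal V$, where $\mathcal V$ is compact and convex. Changing $z(0)$ or translating $\mathcal V$ only translates the reach set, so we take $z(0)=0$ and $0\in\mathcal V$. The reach set at time $t>0$ is
$$\mathcal Z_t=\Big\{\int_0^te^{sA}Bv(s)\,ds\;\Big|\;v(s)\in\mathcal V\Big\}.$$
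Continuous inputs give a set with the same closure. *Single input* means $B=b\in\mathbb R^n$ and, after scaling, $\mathcal V=[-1,1]$.

The *integrator of order $N$* is $x^{(N)}=u\in\mathbb R^m$, with state $(x,\dot x,\dots,x^{(N-1)})$. Give it the input range $\mu(t-s)\mathcal V$ at time $s$, where $\mu\ge0$ is integrable. The linear images in $\mathbb R^n$ of its reach set from the origin are exactly the sets
$$\mathcal Y(P,\mu):=\Big\{\int_0^tP(s)v(s)\mu(s)\,ds\;\Big|\;v(s)\in\mathcal V\Big\},\tag{2}$$
where $P$ is a real $n\times m$ matrix polynomial of degree less than $N$. For a single input, translates of (2) account for all affine images, all initial states and all integrable ranges $[u_{\min}(s),u_{\max}(s)]$.

We call $\mathcal Y$ an *$\varepsilon$-approximation* of $\mathcal Z_t$ if
$$|h_{\mathcal Y}(y)-h_{\mathcal Z_t}(y)|\le\varepsilon\,w_{\mathcal Z_t}(y)\qquad\forall y\in\mathbb R^n.\tag{3}$$
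The error is thus relative in every direction, however thin $\mathcal Z_t$ may be.

With the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ listed by multiplicity, let
$$\omega(A):=\max\big\{0,\ \max_i\,(|\mathrm{Im}\,\lambda_i|-|\mathrm{Re}\,\lambda_i|)\big\}.$$

We use two facts about the cosine transform [15, Sec. 3.5], [16, Sec. 3.4].

**(F1)** A finite even measure $\varrho$ on $\mathbb S^{n-1}$ is determined by the function $y\mapsto\int|\langle y,x\rangle|\,d\varrho(x)$.

**(F2)** On $\mathbb S^2$, this transform multiplies spherical harmonics of even degree $l$ by a number of modulus at least $c(1+l)^{-5/2}$. Hence each smooth even $\psi$ on $\mathbb S^2$ equals $\int|\langle y,\cdot\rangle|\varrho(y)\,dy$ for some $\varrho$ with $\|\varrho\|_{L^1}\le C\|\varrho\|_{L^2}\le C\|\psi\|_{C^4}$.

## II. Brunovsky Normal Form and LTI Reach Set

### A. Main Idea

We first recall the construction in [1]. For a controllable pair $(A,b)$, let $x=Mz$ give the controllable canonical form $(A_{\rm con},b_{\rm con})$. Let $\mathbf c$ collect the lower coefficients of the characteristic polynomial of $A$. The input $u=v-\langle\mathbf c,x\rangle$ turns the system into the integrator of order $n$, and
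$$u(s)=v(s)+\int_0^sG(s-\tau)v(\tau)\,d\tau,\qquad G(\theta):=-\langle\mathbf c,e^{\theta A_{\rm con}}b_{\rm con}\rangle .$$
So $u(s)$ has the range $|u(s)|\le\bar u(s):=1+\int_0^s|G|$. Let $\mathcal X_t$ be the integrator reach set with this range. Then [1, Thm. 1] asserts $\mathcal Z_t=M^{-1}\mathcal X_t$. Our normalization translates and scales both sides in the same way.

**Proposition 1.** *For $n\ge2$, we have $\mathcal Z_t\subseteq M^{-1}\mathcal X_t$, with equality if and only if $A$ is nilpotent. In particular, the inclusion is strict when the eigenvalues are distinct.*

*Proof.* The inclusion holds by construction. If $A$ is nilpotent, then $\mathbf c=0$ and $u=v$, so equality holds.

Conversely, suppose equality holds. The quantity
$$x_{n-1}(t)-\tfrac t2x_n(t)=\int_0^t(\tfrac t2-s)u(s)\,ds$$
is maximized over $|u|\le\bar u$ only by $u(s)=\bar u(s)\,\mathrm{sgn}(t/2-s)$. This input must therefore come from an admissible $v$. Equality in the triangle inequality forces $v(s)=\mathrm{sgn}(t/2-s)$ and $G(s-\tau)v(s)v(\tau)\ge0$ for almost all $\tau<s$. Each lag $s-\tau\in(0,t/2)$ occurs with both signs of $v(s)v(\tau)$. By continuity, $G=0$ on $(0,t/2)$, and controllability gives $\mathbf c=0$. ∎

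**Example 1.** In [1, Example 4], $A=\begin{pmatrix}0.1&0.2\\-0.3&0.1\end{pmatrix}$, $b=(1,2)^\top$, $|v|\le0.2$ and $t=2$. With $\eta=\sqrt{0.06}$, the area of $\mathcal Z_2$ is
$$0.16\iint_{0<r<s<2}\big|\det(e^{rA}b,e^{sA}b)\big|\,dr\,ds=0.176\,e^{0.2}\,\frac{10\sinh0.2-\eta^{-1}\sin2\eta}{0.07}\approx0.284.$$
The value reported in [1] is $0.3043$.

The loss occurs because the values of $u$ at different times cannot be chosen independently. We keep the idea of a time-varying range, but let $u$ be a scalar multiple of $v$ at each time and raise the order. The construction has two steps.

**Step 1:** split the spectrum into dyadic cells, and bound the resolvent on each cell boundary by the width of $\mathcal Z_t$.

**Step 2:** replace $e^{sA}$ on each cell by a rational function of $s$. The reciprocal of the common denominator becomes the weight $\mu$.

### B. Resolvent Estimates

Replacing $(A,B)$ by $(tA,tB)$, we assume $t=1$ in this subsection. Put
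$$K:=3n+10\,\omega(A),\qquad a_j:=2^jK\quad(j\ge0),\qquad \ell_i:=\max\{|\lambda_i|,K\},$$
$$\nu_{ij}:=\min\{\ell_i/a_j,\ a_j/\ell_i\},\qquad \nu_j:=\sum_{i=1}^n\nu_{ij}.$$
For every $s>0$,
$$\sum_{j\ge0}\min\{a_js,\ 1/(a_js)\}\le4.\tag{4}$$
Hence $\sum_j\nu_j\le4n$. We also have $\nu_{j-1}\le2\nu_j$.

An eigenvalue with $|\lambda_i|\ge K/2$ makes an angle $\vartheta$ with the real axis that satisfies $\sin\vartheta-\cos\vartheta\le1/5$. Therefore
$$\vartheta<\pi/3-1/10.\tag{5}$$

**Lemma 1.** *There are radii $\rho_j\in(a_j,2a_j)$ such that the cells*
$$D_0:=\{|p|<\rho_0\},\qquad D_j^\pm:=\{\rho_{j-1}<|p|<\rho_j,\ |\arg(\pm p)|<\pi/3\}\quad(j\ge1)$$
*cover the spectrum, and every $p$ on the boundary of a cell of index $j$ satisfies*
$$\sum_{i=1}^n\log\Big(1+\frac{20\min\{\ell_i,a_j\}}{|p-\lambda_i|}\Big)\le C\nu_j.\tag{6}$$

*Proof.* For $\rho\in(a_j,2a_j)$, consider the terms
$$\log\Big(1+\frac{40\min\{\ell_i,a_j\}}{|\rho-|\lambda_i||}\Big).$$
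If $|\lambda_i|\le a_j/2$ or $|\lambda_i|\ge4a_j$, the denominator is at least $\max\{\ell_i,a_j\}/2$, and the term is at most $80\nu_{ij}$. Otherwise $\nu_{ij}\ge1/4$, and the mean of the term over $\rho$ is at most $C$. We can thus choose $\rho_j$ at which the sum over $i$ is at most $C\nu_j$. This gives (6) on the outer arcs. It also gives (6) on the inner arcs, because $a_j=2a_{j-1}$ and $\nu_{j-1}\le2\nu_j$.

On the straight sides, $|p|\ge a_j/2\ge K$ and $|p-\lambda_i|\ge c\max\{\ell_i,a_j\}$. The latter is immediate if $|\lambda_i|\le K/2$, and follows from (5) otherwise. So (6) holds there too. The covering property follows from (5). ∎

Equip $\mathbb C^m$ with the seminorm $\|\eta\|:=\max_{v\in\mathcal V}|v^\top\eta|$. Fix $y\in\mathbb R^n$, and put
$$f(s):=B^\top e^{sA^\top}y,\qquad R(\zeta):=B^\top(\zeta I-A^\top)^{-1}y,\qquad\|f\|_1:=\int_0^1\|f(s)\|\,ds.$$
Since $h_{\mathcal Z_1}(y)=\int_0^1h_{\mathcal V}(f(s))\,ds$ and $0\in\mathcal V$,
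$$\|f\|_1\le2w_{\mathcal Z_1}(y).\tag{7}$$

The next lemma recovers $R$ from the finite horizon, even when $A$ has very large unstable eigenvalues.

**Lemma 2.** *There is $\kappa\in[4K,8K]$, different from every $\mathrm{Re}\,\lambda_i$, such that*
$$\Big\|R(\zeta)-\int_0^{1/2}e^{-\zeta s}f(s)\,ds\Big\|\le\frac{\|f\|_1}n\qquad\text{whenever }\mathrm{Re}\,\zeta=\kappa.$$

*Proof.* Let $\tau:=1/(2n)$ and $x_i:=e^{\tau(\lambda_i-\zeta)}$. Write $\chi(x):=\prod_i(x-x_i)=\sum_{k=0}^n\chi_kx^k$. For every $r\ge0$,
$$(\zeta I-A^\top)^{-1}=\int_0^re^{s(A^\top-\zeta I)}\,ds+e^{r(A^\top-\zeta I)}(\zeta I-A^\top)^{-1}.$$
Take $r=1/2+k\tau$, multiply by $\chi_k/\chi(1)$, and sum over $k$. The last terms cancel by the Cayley–Hamilton theorem. The vector to be estimated therefore equals
$$\sum_{k=0}^n\frac{\chi_k}{\chi(1)}\int_{1/2}^{1/2+k\tau}e^{-\zeta s}f(s)\,ds.$$
Its seminorm is at most $e^{-\kappa/2}\|f\|_1$ times
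$$\prod_i\frac{1+|x_i|}{|1-|x_i||}=\prod_i\coth\frac{\tau|\mathrm{Re}\,\lambda_i-\kappa|}2 .$$
We have $\int_{\mathbb R}\log\coth(\tau|x|/2)\,dx=\pi^2n$. So the logarithm of this product has mean at most $\pi^2n^2/(4K)<n$ over $\kappa\in[4K,8K]$. Choose $\kappa$ at which it is at most $n$, and use $e^{n-2K}\le1/n$. ∎

**Lemma 3.** *Let $p$ lie on the boundary of $D_0$ (with $j=0$) or of $D_j^-$. Then*
$$\Big\|R(p)-\int_0^{1/a_j}f(s)\,ds\Big\|\le Ce^{C\nu_j}F_j,\qquad F_j:=\int_0^1\Big(\min\Big\{a_js,\frac1{a_js}\Big\}+\frac1n\Big)\|f(s)\|\,ds.$$

*Proof.* Write $a:=a_j$. Then $|p|\le2a$, $\kappa\le8a$, and $a/4\le\kappa-\mathrm{Re}\,p\le10a$. For each eigenvalue with $\mathrm{Re}\,\lambda_i<\kappa$, put $r_i:=\kappa-\mathrm{Re}\,\lambda_i\le9\ell_i$. Define
$$\mathcal B(\zeta):=\prod_{\mathrm{Re}\,\lambda_i<\kappa}\frac{\zeta-\lambda_i}{\zeta-\lambda_i-2r_i},\qquad\psi(\zeta):=\frac{a^2(\zeta-\kappa)^2}{(\zeta-\kappa-a)^4},\qquad H(\zeta):=\frac{\mathcal B(\zeta)\psi(\zeta)}{\mathcal B(p)\psi(p)(\zeta-p)}.$$
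The point $\lambda_i+2r_i$ is the mirror image of $\lambda_i$ in the line $\mathrm{Re}\,\zeta=\kappa$. Thus $|\mathcal B|=1$ on that line, and
$$|p-\lambda_i-2r_i|\le|p-\lambda_i|+2\min\{r_i,\kappa-\mathrm{Re}\,p\}\le|p-\lambda_i|+20\min\{\ell_i,a\}.$$
Lemma 1 now gives $|\mathcal B(p)|\ge e^{-C\nu_j}$. Also $|\psi(p)|\ge c$.

The zeros of $\mathcal B$ cancel the poles of $R$ in $\mathrm{Re}\,\zeta\le\kappa$, and $H=O(|\zeta|^{-3})$ at infinity. Integrating along $\zeta=\kappa+\iota x$ and closing the contour to the left, we get
$$\frac1{2\pi}\int_{\mathbb R}HR\,dx=R(p),\qquad\frac1{2\pi}\int_{\mathbb R}H\,dx=1.\tag{8}$$

We claim that, with $\Lambda:=Ce^{C\nu_j}$,
$$\int|H|\,dx\le\Lambda,\qquad\int|\zeta H|\,dx\le\Lambda a,\qquad\int|H'|\,dx\le\Lambda/a.\tag{9}$$
On the line, $|\zeta-p|\ge c(a+|x|)$. Hence
$$\Big|\frac{\psi}{\zeta-p}\Big|\le C\phi(x),\quad \phi(x):=\frac{a^2x^2}{(a+|x|)^5},\qquad\Big|\Big(\frac{\psi}{\zeta-p}\Big)'\Big|\le\frac C{(a+|x|)^2}.$$
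The first two bounds in (9) follow. For the third, note that $|\mathcal B'|\le\sum_i\pi_i$ on the line, where $\pi_i(x):=2r_i/|\zeta-\lambda_i|^2$ has integral $2\pi$. It suffices to prove $\int\pi_i\phi\,dx\le C\nu_{ij}/a$. There are two cases.

- Suppose $\ell_i\le16a$. Use $\phi\le4\ell_i^2/a^3$ for $|x|\le2\ell_i$, and $\pi_i\le72\ell_i/x^2$ for $|x|>2\ell_i$. The integral is at most $C\ell_i/a^2\le C\nu_{ij}/a$.
- Suppose $\ell_i>16a$. By (5), $|\mathrm{Re}\,\lambda_i|\ge\ell_i/2>\kappa$, so $\mathrm{Re}\,\lambda_i\le-\ell_i/2$. Then $\pi_i\le4/\ell_i$, and the integral is at most $C/\ell_i=C\nu_{ij}/a$.

This proves (9).

Let $g(s):=\frac1{2\pi}\int He^{-\zeta s}\,dx$. By (8), (9) and Lemma 2,
$$\Big\|R(p)-\int_0^{1/2}g(s)f(s)\,ds\Big\|\le\Lambda\|f\|_1/n.$$
From $|e^{-\zeta s}-1|\le|\zeta|s$, we obtain $|g(s)-1|\le\Lambda as$. Integration by parts gives $|g(s)|\le\Lambda/(as)$. Use the first bound on $[0,1/a]$ and the second on $[1/a,1/2]$ to conclude. ∎

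### C. Input Set in Brunovsky Coordinates

Let $T_d(x):=\sum_{l<d}x^l/l!$. The following scalar estimate supplies Step 2.

**Lemma 4.** *Let $k\ge1$ be an integer and $d=16k$. If $|p|\le2$ and $\mathrm{Re}\,p\le-1/4$, then*
$$\int_0^\infty\Big|e^{ps}-\frac{T_d(ps)}{1+(s/k)^{2d}}\Big|\,ds\le9e^{-k/8}.$$

*Proof.* Put $W(s):=1/(1+(s/k)^{2d})$. Splitting the integral at $s=k/2$ gives
$$\int_0^\infty|e^{ps}|(1-W)\,ds\le4\cdot4^{-d}+4e^{-k/8}.$$
Since $\mathrm{Re}(ps)\le0$, Taylor's formula and $e^2<8$ give
$$|e^{ps}-T_d(ps)|\le(2s)^d/d!\le e^{-d}(s/k)^d.$$
Finally, $\int_0^\infty(s/k)^dW\,ds\le k/(d+1)+k/(d-1)\le1$. Adding the two contributions proves the claim. ∎

**Theorem 1.** *Consider any system (1), any compact convex $\mathcal V\ni0$, any $t>0$ and any $\varepsilon\in(0,1/2]$. There are an integer*
$$N\le C\big(n\log(1/\varepsilon)+\omega(A)\,t\big),$$
*a real scalar polynomial $Q\ge1$, and a real matrix polynomial $P$, both of degree less than $N$, such that*
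$$\Big|\Big\langle y,\int_0^t\Big(e^{sA}B-\frac{P(s)}{Q(s)}\Big)v(s)\,ds\Big\rangle\Big|\le\varepsilon\,w_{\mathcal Z_t}(y)\tag{10}$$
*for every $y\in\mathbb R^n$ and every admissible input $v$. The polynomial $Q$ depends only on $t$, $\varepsilon$ and the eigenvalues of $A$.*

*In particular, $\mathcal Y(P,1/Q)$ is an $\varepsilon$-approximation of $\mathcal Z_t$. It is a linear image of the reach set of the order $N$ integrator with input range $\mathcal V/Q(t-s)$.*

*Proof.* Assume $t=1$ as before. For a large absolute constant $C_1$, put
$$k_0:=\lceil K+C_1(\nu_0+\log(1/\varepsilon))\rceil,\qquad k_j:=\lceil C_1(\nu_j+\log(1/\varepsilon))\rceil\quad(j\ge1).$$
Let $d_j:=16k_j$ and $q_j(s):=1+(a_js/k_j)^{2d_j}$. Let $\Pi_0,\Pi_j^\pm$ be the spectral projectors of $A$ for the cells. They are real, because the cells are symmetric under conjugation. Call a cell *occupied* if it contains an eigenvalue. Summing over occupied cells, define
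$$E(s):=T_{d_0}(sA)\Pi_0+\sum_j\frac{T_{d_j}(sA)}{q_j(s)}\Pi_j^-+\sum_j\frac{T_{d_j}((s-1)A)\,e^{A}}{q_j(1-s)}\Pi_j^+.\tag{11}$$
Let $Q$ be the product of the denominators in (11), and let $P:=QEB$. Both have degree less than $N:=d_0+\deg Q$. At most $n$ cells are occupied and $\sum_j\nu_j\le4n$, so $N$ satisfies the stated bound.

Put $\hat f(s):=B^\top E(s)^\top y$. By the Cauchy formula, the cell $D_j^-$ contributes to $f-\hat f$ the term
$$\frac1{2\pi\iota}\oint_{\partial D_j^-}\Big(e^{ps}-\frac{T_{d_j}(ps)}{q_j(s)}\Big)\Big(R(p)-\int_0^{1/a_j}f\Big)\,dp.$$
The subtracted constant has no effect, since the first factor is entire in $p$. The contour has length at most $Ca_j$, and $p/a_j$ meets the conditions of Lemma 4. So the first factor has $L^1$ norm at most $9e^{-k_j/8}/a_j$ in $s$. By Lemma 3, the term has $\|\cdot\|_1$ at most
$$Ce^{C\nu_j-k_j/8}F_j\le\varepsilon F_j/20,\tag{12}$$
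provided $C_1$ is large enough.

On $\partial D_0$, we have $|p|\le2k_0$. Thus, for $s\in[0,1]$,
$$|e^{ps}-T_{d_0}(ps)|\le e^{2k_0}(2k_0)^{d_0}/d_0!\le e^{-14k_0}.$$
This contour has length at most $4\pi k_0$, so (12) holds for $j=0$ as well.

By (4), the sum of $F_j$ over at most $n$ indices is at most $5\|f\|_1$. The cells $D_0$ and $D_j^-$ therefore contribute at most $\varepsilon\|f\|_1/4$ in total.

For the cells $D_j^+$, apply the same argument to $-A$ and $e^{A^\top}y$. This replaces $f(s)$ by $f(1-s)$ and exchanges $D_j^+$ with $D_j^-$. These cells also contribute at most $\varepsilon\|f\|_1/4$. With (7),
$$\|f-\hat f\|_1\le\varepsilon\|f\|_1/2\le\varepsilon\,w_{\mathcal Z_1}(y).$$
This implies (10), and taking suprema over $v$ gives (3). ∎

**Remark 1.** The order bound does not involve $B$, $\mathcal V$, the gaps between eigenvalues, or the conditioning of the eigenvectors. If every eigenvalue satisfies $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|$, then $N\le Cn\log(1/\varepsilon)$ for every horizon, whether or not $A$ is stable.

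## III. Parametric Boundary and Volume

Theorem 1 reduces boundary computation, to accuracy $\varepsilon$, to finding polynomial roots and integrating rational functions.

**Corollary 1.** *Let $\mathcal Y:=\mathcal Y(P,1/Q)$ be as in Theorem 1. If $\mathcal V=-\mathcal V$, then*
$$(1-\varepsilon)\mathcal Z_t\subseteq\mathcal Y\subseteq(1+\varepsilon)\mathcal Z_t,\qquad(1-\varepsilon)^n\,\mathrm{vol}_n\mathcal Z_t\le\mathrm{vol}_n\mathcal Y\le(1+\varepsilon)^n\,\mathrm{vol}_n\mathcal Z_t.$$
*For a controllable single input system, $\partial\mathcal Y$ consists of the points*
$$\pm\sum_{k=0}^{r}(-1)^k\int_{\sigma_k}^{\sigma_{k+1}}\frac{P(s)}{Q(s)}\,ds,\qquad\sigma_0=0,\quad\sigma_{r+1}=t,\tag{13}$$
*where $y$ ranges over $\mathbb S^{n-1}$, and $\sigma_1<\dots<\sigma_r$, with $r<N$, are the sign changes of $\langle y,P\rangle$ in $(0,t)$.*

*Proof.* For symmetric $\mathcal V$, we have $w_{\mathcal Z_t}=h_{\mathcal Z_t}$. So (3) gives the inclusions, and these give the volume bounds.

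In the controllable single input case, $\mathcal Y$ has interior points, so $\langle y,P\rangle\not\equiv0$ for $y\ne0$. The only input that maximizes $\langle y,\cdot\rangle$ in (2) is then $\mathrm{sgn}\langle y,P\rangle$. Every boundary point maximizes some such functional, and $\mathcal Y=-\mathcal Y$. This gives (13). ∎

## IV. Least Order for Exact Recovery

We now ask when some other range or affine map can remove the error altogether. For a single input system, let $N_0$ be the least $N$ for which $\mathcal Z_t$ is a translate of a set (2). Put $N_0=\infty$ if there is none.

**Theorem 2.** *Let $(A,b)$ be controllable, $n\ge2$ and $t>0$.*

*(a) If all eigenvalues coincide, then $N_0=n$.*

*(b) Suppose the eigenvalues can be ordered as $\lambda_i=\lambda_1+k_i\Delta$, where $\Delta\ne0$ and $0=k_1<\dots<k_n=d$ are integers with greatest common divisor $1$. Then $\Delta$ is real or purely imaginary, and*
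$$N_0=\begin{cases}2d+1&\text{if $\Delta$ is imaginary and }|\Delta|t\ge2\pi,\\ d+1&\text{otherwise.}\end{cases}$$

*(c) In all other cases, $N_0=\infty$.*

*Proof.* Put $\gamma(s):=e^{sA}b$, so that $h_{\mathcal Z_t}(y)=\int_0^t|\langle y,\gamma\rangle|\,ds$. By controllability, the complex linear functionals of $\gamma$ are exactly the combinations of the functions $s^le^{\lambda s}$, with $l$ less than the multiplicity of $\lambda$.

*Lower bounds.* Suppose $\mathcal Z_t$ is a translate of $\mathcal Y(P,\mu)$. Both sets are symmetric about the origin, so they are equal. Also $N\ge n$, because $\mathcal Z_t$ has interior points. After absorbing the modulus of a common factor into $\mu$, we may assume that $P$ has no zeros.

By (F1), the two sets have the same generating measure. For $\mathcal Z_t$, its support is $\{\pm\gamma(s)/|\gamma(s)|:s\in[0,t]\}$. For $\mathcal Y$, the support lies in the compact set $\{\pm P(\theta)/|P(\theta)|:\theta\in[0,t]\}$. Hence, for each $s\in[0,t]$, there is $\theta(s)\in[0,t]$ such that $P(\theta(s))$ is parallel to $\gamma(s)$.

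It follows that each functional of $\gamma$, divided by $e^{\lambda_1s}$, is a rational function of $\theta(s)$. Any two rational functions of one variable satisfy a nontrivial polynomial relation. However, for $\Delta\neq0$, the functions $s$ and $e^{\Delta s}$ satisfy no such relation. Neither do $e^{\Delta s}$ and $e^{\Delta's}$ when $\Delta'/\Delta\notin\mathbb Q$. Both statements follow from the linear independence of the functions $s^le^{\lambda s}$.

Since any eigenvalue may serve as $\lambda_1$, a repeated eigenvalue must be the only eigenvalue. If the eigenvalues are distinct, their differences must have rational ratios. This proves (c).

In case (b), use complex coordinates in which $\gamma_i(s)=e^{\lambda_is}$. Choose integers $e_i$ with $\sum_ie_ik_i=1$, and define the rational function $X:=\prod_i(P_i/P_1)^{e_i}$. Then $X(\theta(s))=e^{\Delta s}$. Thus $P_n/P_1=X^d$ at infinitely many points, and hence identically. This gives $N-1\ge d\deg X\ge d$.

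If $\Delta$ is imaginary and $|\Delta|t\ge2\pi$, then $X([0,t])$ contains the unit circle. A Möbius map sends $[0,t]$ to a simple arc, so in this case $\deg X\ge2$.

*Constructions.* In case (a), $\gamma(s)=e^{\lambda s}P(s)$ with $\deg P<n$. Take $\mu(s)=e^{\lambda s}$.

In case (b), the line through the eigenvalues is invariant under conjugation. So it is the real axis or a vertical line. If $\Delta$ is real, then $\gamma(s)=e^{\lambda_1s}G(e^{\Delta s})$ for a real vector polynomial $G$ of degree $d$. The substitution $\theta=t(e^{\Delta s}-1)/(e^{\Delta t}-1)$ puts $\mathcal Z_t$ in the form (2) with $\deg P=d$.

If $\Delta$ is imaginary, then $\lambda_1=\alpha-d\Delta/2$ with $\alpha$ real. Hence
$$\gamma(s)=e^{\alpha s}G(\cos\varphi,\sin\varphi),\qquad\varphi=|\Delta|s/2,$$
where $G$ is real and homogeneous of degree $d$. The function $|\langle y,G(\cos\varphi,\sin\varphi)\rangle|$ has period $\pi$. So $h_{\mathcal Z_t}(y)$ is its integral over $[0,\varphi_*]$, where $\varphi_*:=\min\{|\Delta|t/2,\pi\}$, against a piecewise continuous weight that does not depend on $y$.

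Choose a planar polynomial curve $\Gamma(\theta)\ne0$, $\theta\in[0,t]$, whose polar angle increases from $0$ to $\varphi_*$. A segment works if $\varphi_*<\pi$. The complex square of the segment from $1$ to $\iota$ works if $\varphi_*=\pi$. Changing variables from $\varphi$ to $\theta$ gives (2) with $P=G\circ\Gamma$, of degree at most $d$ or $2d$, respectively. ∎

**Example 2.** The spectra $\{-1,-2,-3\}$, $\{-1,-2,-4\}$ and $\{-1,-2,-\pi\}$ give $N_0=3$, $4$ and $\infty$, respectively. The spectrum $\{\pm\iota\}$ gives $N_0=2$ for $t<\pi$, and $N_0=3$ for $t\ge\pi$.

For $n\ge3$, cases (a) and (b) cover a set of matrices of Lebesgue measure zero. So the error term in Theorem 1 is unavoidable for almost every $A$.

## V. Least Order for Approximate Recovery

The lower bound comes from systems whose impulse response, viewed projectively, is a spiral. We show that the polynomial $P$ of any good approximation must visit many separated points of that spiral.

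Let $J\ge2$ be an even integer, let $1/J\le\beta\le1$, and let $2\pi J\le S\le\infty$. Put
$$\gamma(s):=\beta e^{-\beta s}\big(1,\ e^{-\beta s}\cos s,\ e^{-\beta s}\sin s\big)^\top,\qquad g(y):=\int_0^S|\langle y,\gamma\rangle|\,ds,\qquad\delta:=\frac{e^{-4\pi\beta J}}{10J^2}.$$
The curve $\gamma$ is the impulse response of a controllable pair with eigenvalues $-\beta$ and $-2\beta\pm\iota$. Note that $g(y)\le\sqrt2\,|y|$.

**Lemma 5.** *There is an absolute $c_0>0$ with the following property. Let $P=(P_1,\dots,P_k)$ consist of $\mathbb R^3$-valued polynomials of degree less than $N$, and let $\mu\ge0$ be integrable. Suppose that $\eta\le c_0\delta^6$ and*
$$\Big|\int_0^t|\langle y,P\rangle|\,\mu\,d\theta-\sum_{i=1}^kg(y_i)\Big|\le\eta\sum_{i=1}^k|y_i|\qquad\forall y=(y_1,\dots,y_k)\in\mathbb R^{3k}.\tag{14}$$
*Then $N\ge k(J-1)/4$.*

*Proof.* *Separated directions.* For $0\le\alpha<J^2$, let $s_\alpha:=2\pi\alpha/J$ and $e_\alpha:=\gamma(s_\alpha)/|\gamma(s_\alpha)|$. Consider the $2J-1$ quadratic forms
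$$x_0(x_1\sin\varphi-x_2\cos\varphi),\qquad x_1^2+x_2^2-e^{-2\beta(2\pi l-\pi/J)}x_0^2,$$
where $\varphi\in(0,2\pi)$ is an odd multiple of $\pi/J$ and $1\le l<J$. Each such form $\mathsf q$ has operator norm at most $1$.

At the point $(1,e^{-\beta s_\alpha}\cos s_\alpha,e^{-\beta s_\alpha}\sin s_\alpha)$, the forms of the first kind have modulus at least $2e^{-2\pi\beta J}/J$, since $J$ is even. Those of the second kind have modulus at least $2\pi\beta e^{-4\pi\beta J}/J$. This point has squared norm at most $2$, so $|\mathsf q(e_\alpha)|\ge10\delta$.

For $\alpha\ne\alpha'$, some form has opposite signs at $e_\alpha$ and $e_{\alpha'}$. One of the first kind works if $\alpha\not\equiv\alpha'\pmod J$, and one of the second kind works otherwise.

Let $\mathcal C_\alpha$ be the set of nonzero vectors within angle $2\delta$ of $\pm e_\alpha$. On $\mathcal C_\alpha$, each $\mathsf q(x)$ has the sign of $\mathsf q(e_\alpha)$ and modulus at least $6\delta|x|^2$. In particular, these cones are disjoint.

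*Each block visits each cone.* Choose an even, positively $1$-homogeneous function $\psi_\alpha$ with $0\le\psi_\alpha(x)\le|x|$, vanishing outside $\mathcal C_\alpha$ and equal to $|x|$ within angle $\delta$ of $\pm e_\alpha$. We may take it smooth on $\mathbb S^2$, with $C^4$ norm at most $C\delta^{-4}$. By (F2), and (14) with $y$ supported in block $i$,
$$\int_0^t\psi_\alpha(P_i)\,\mu\,d\theta\ge\int_0^S\psi_\alpha(\gamma)\,ds-C\delta^{-4}\eta.$$
The direction of $\gamma$ turns at speed at most $2$, and $|\gamma|\ge10\delta$ on $[0,2\pi J]$. So the interval $[s_\alpha,s_\alpha+\delta/2]$ contributes at least $5\delta^2$ to the integral on the right. For small $c_0$, the set $G_{i\alpha}:=\{\theta\in[0,t]:P_i(\theta)\in\mathcal C_\alpha\}$ therefore satisfies
$$\int_{G_{i\alpha}}|P_i|\,\mu\,d\theta\ge\delta^2.\tag{15}$$

*In most visits, one block dominates.* Average (14) over a standard Gaussian $y$, first in $\mathbb R^{3k}$ and then in a single block. With $I:=\int_0^S|\gamma|\,ds$, this gives
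$$\Big|\int|P|\mu-kI\Big|\le2k\eta,\qquad\Big|\int|P_i|\mu-I\Big|\le2\eta.$$
Consequently, with the integrands taken as zero where $P=0$,
$$\sum_i\int|P_i|\Big(1-\frac{|P_i|}{|P|}\Big)\mu=\int\Big(\sum_i|P_i|-|P|\Big)\mu\le4k\eta.$$
Call $(i,\alpha)$ *good* if some $\theta_{i\alpha}\in G_{i\alpha}$ satisfies $|P_i|\ge(1-\delta/2)|P|$. By (15) and the disjointness of the cones, each other pair contributes at least $\delta^3/2$ to the left side. There are thus at most $8k\eta/\delta^3\le k$ such pairs, and at least $k(J^2-1)$ good pairs.

*Counting sign changes.* At $\theta_{i\alpha}$, we have $\sum_{l\ne i}|P_l|^2\le\delta|P|^2$. Hence the polynomial $\sum_l\mathsf q(P_l)$ has the sign of $\mathsf q(e_\alpha)$ there. Likewise, for any signs $\epsilon_l\in\{\pm1\}$, the polynomial $\sum_l\epsilon_l|P_l|^2$ has the sign $\epsilon_i$ there. In particular, the points $\theta_{i\alpha}$ are distinct. All these polynomials have degree at most $2N-2$.

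List the points $\theta_{i\alpha}$ in increasing order. At most $(2J-1)(2N-2)$ consecutive pairs differ in $\alpha$, since each such pair forces a sign change for some $\mathsf q$. Uniformly random signs $\epsilon_l$ separate, on average, half of the consecutive pairs that differ in $i$. So at most $2(2N-2)$ pairs differ in $i$. Therefore
$$k(J^2-1)\le1+(2J+1)(2N-2)\le4(J+1)N.\qquad∎$$

**Theorem 3.** *Let $n\ge3$, $t>0$, $\omega\ge0$ and $\varepsilon\in(0,1/2]$. There is a controllable single input system with $n$ distinct eigenvalues and $\omega(A)\le\omega$ for which the following holds. If an affine image of an order $N$ integrator reach set, with any integrable input range, is an $\varepsilon$-approximation of $\mathcal Z_t$, then*
$$N\ge c\big(n\log(1/\varepsilon)+\min\{\omega t,\ \varepsilon^{-1/12}\}\big).$$
*In particular, for $\omega t\le\varepsilon^{-1/12}$, the worst-case single input order is $\Theta(n\log(1/\varepsilon)+\omega t)$.*

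*Proof.* Let a translate of $\mathcal Y(P,\mu)$ be such an approximation. Adding (3) for $y$ and $-y$ gives
$$\Big|\int_0^t|\langle y,P\rangle|\,\mu\,d\theta-w_{\mathcal Z_t}(y)\Big|\le\varepsilon\,w_{\mathcal Z_t}(y).$$
For a controllable system, this forces $N\ge n$. We give one system for each of the two terms, and then take the one with the larger bound. Each system is padded to dimension $n$ by decoupled, controlled modes with distinct positive eigenvalues. We set $y=0$ in those coordinates.

For the first term, let $k=\lfloor n/3\rfloor$, $\beta=1$ and $S=\infty$. Take the system whose impulse response has blocks $L^i\gamma(L^is)$, $1\le i\le k$, where $L>1$. Its eigenvalues are distinct, and $\omega(A)=0$. As $L\to\infty$, block $i$ has all but $o(1)$ of its $L^1$ mass in $(L^{-i-1/2},L^{-i+1/2})$. These intervals are disjoint and eventually lie in $[0,t]$. So, for large $L$,
$$\Big|w_{\mathcal Z_t}(y)-\sum_ig(y_i)\Big|\le\varepsilon\sum_i|y_i|.$$
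Since $w_{\mathcal Z_t}(y)\le\sqrt2\sum_i|y_i|$, (14) holds with $\eta=3\varepsilon$. If $\varepsilon$ is below a small absolute constant, there is an even $J\ge c\log(1/\varepsilon)$ with $3\varepsilon\le c_0\delta^6$. Lemma 5 then gives $N\ge cn\log(1/\varepsilon)$. For larger $\varepsilon$, the bound $N\ge n$ suffices.

For the second term, put $\Omega:=\min\{\omega t,\varepsilon^{-1/12}\}$. We may assume that $\Omega$ exceeds a large absolute constant, since otherwise $N\ge n$ suffices. Let $k=1$, $\beta=1/J$ and $S=\omega t$. Now $\delta^6$ is an absolute constant times $J^{-12}$. So there is an even $J\ge c\,\Omega$ with $2\pi J\le\omega t$ and $3\varepsilon\le c_0\delta^6$. The system with impulse response $\omega\gamma(\omega s)$ has $\omega(A)\le\omega$ and $w_{\mathcal Z_t}=g$. Thus (14) holds with $\eta=3\varepsilon$, and Lemma 5 gives $N\ge c\,\Omega$.

The last assertion follows from Theorem 1. ∎

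**Remark 2.** Some restriction on $\omega t$ is necessary for the bounds to match. By [8], every centered zonoid in $\mathbb R^n$ is within a factor $1\pm\varepsilon$ of a zonotope with $N=O(n/\varepsilon^2)$ generators. Such a zonotope is a limit of sets (2): let $P$ interpolate the generators at $N$ instants, and let $\mu$ concentrate near those instants. So order $O(n/\varepsilon^2)$ suffices for every controllable single input system, regardless of $\omega t$.

## VI. Concluding Remarks

Integrator reach sets with time-varying input range reproduce controllable single input LTI reach sets exactly only for the spectra in Theorem 2(a) and (b). They approximate every LTI reach set at order $O(n\log(1/\varepsilon)+\omega t)$ per input. For a single input, $n\ge3$ and $\omega t\le\varepsilon^{-1/12}$, this order cannot be improved in the worst case.

Our lower bound uses damped complex eigenvalues, and we do not know whether purely real spectra also require order $n\log(1/\varepsilon)$. The optimal order for larger $\omega t$, and the numerical conditioning of (11), remain to be studied.
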